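# A short proof of identification by non-Gaussianity in structural smooth transition vector autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the result of Virolainen (2024) that structural smooth transition vector autoregressions are identified by independent shocks of which at most one is Gaussian. For logistic transition weights, analyticity makes the ordering and signs of the shocks the same in every state, and the regimes are then read off as asymptotes. This argument removes the exceptional null set from the original result and also identifies the switching variable. For exogenous weights, the original statement is false in some cases. We give a counterexample and prove its conclusion under a condition that is both necessary and sufficient.

## 1 Introduction

In a linear structural vector autoregression (SVAR), second moments determine the impact matrix only up to a rotation. Independent shocks, at most one of them Gaussian, reduce this ambiguity to the ordering and signs of the columns (Comon, 1994; Lanne, Meitz, and Saikkonen, 2017). In a smooth transition vector autoregressive (STVAR) model, the impact matrix moves with the state of the economy. The linear result then leaves one ordering and one set of signs to be chosen in each state, and the problem is to show that these choices agree.

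Virolainen (2024, Lemma 2 and Proposition 1) formulated this problem and gave the only earlier proof that we know of. With logistic weights, that proof decomposes the conditional mean along the level sets of the switching variable, reduces differences of the autoregressive (AR) matrices to rank one, and takes a succession of limits. It then treats the impact matrices separately, by a case analysis of column permutations that is valid for almost all parameter values. Duffy and Mavroeidis (2026) and Virolainen (2026) study identification in other nonlinear SVARs. The former consider nonlinearity in the current endogenous variables, and the latter uses an auxiliary variable that shifts the shock distributions.

Our proof treats the conditional mean and the impact matrix as a single matrix-valued function of the lags. There are only finitely many orderings and signs, so one choice must be valid on a set of positive measure, and by analyticity it is valid everywhere. The two regimes are then the two asymptotes of this function. The level sets, the rank reduction, and the case analysis all disappear, and the proof takes two paragraphs.

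The individual tools are not new. Limits in the switching variable are a standard way to identify smooth transition models (see, e.g., Noh and Lee, 2015), and Virolainen (2024) uses both such limits and analyticity. Our contribution is to apply them to the mean and the impact matrix jointly, and to settle the ordering and signs first. We also include a proof of the linear result, following Theis (2004), so the Darmois–Skitovich theorem is not needed.

With exogenous weights, the original statement needs a correction. It can fail if the weights take too few values and the shock distribution has a symmetry. A short linear algebra argument determines exactly the weights and shock distributions for which it holds.

Section 2 sets up the model, Section 3 states and discusses the identification results, and Section 4 concludes. Appendix A covers threshold models, and Appendix B contains the proofs. We do not revisit the estimation and stationarity results of Virolainen (2024).

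## 2 Structural STVAR models

Let $y_t$ be a $d$-dimensional time series and $x_t=(y_{t-1},\dots,y_{t-p})\in\mathbb R^{dp}$ its lag vector. The model with $M$ regimes is

$$
y_t=\sum_{m=1}^M\alpha_{m,t}\,\mu_m(x_t)+B_{y,t}e_t,\qquad \mu_m(x)=\phi_m+A_mx,\qquad B_{y,t}=\sum_{m=1}^M\alpha_{m,t}B_m. \tag{2.1}
$$

Here $\phi_m\in\mathbb R^d$, $A_m\in\mathbb R^{d\times dp}$, and the $B_m$ are invertible $d\times d$ matrices. The transition weights $\alpha_{m,t}$ are nonnegative and sum to one.

*Logistic weights* have $M=2$ and $\alpha_{2,t}=1-\alpha_{1,t}=g(x_t)$, where

$$
g(x)=\big[1+\exp\{-\gamma(a'x-c)\}\big]^{-1},\qquad 0<\gamma<\infty,\quad c\in\mathbb R, \tag{2.2}
$$

and $a$ is a coordinate vector that selects the switching variable. *Exogenous weights* are known and nonrandom. In that case $W\subset\mathbb R^M$ denotes the finite or countable set of values taken by $(\alpha_{1,t},\dots,\alpha_{M,t})$.

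**Assumption 1.**

1. The shock vectors $e_t$ are identically distributed, and $e_t$ is independent of the past. Each component has mean zero, variance one, and an almost everywhere positive density.
2. The components of $e_t$ are mutually independent, and at most one of them is Gaussian.

Besides textbook properties of characteristic functions, we use one outside fact (see, e.g., Mityagin, 2020).

> **(Z)** A real-analytic function on $\mathbb R^n$ that vanishes on a set of positive Lebesgue measure vanishes identically.

This fact settles the invertibility of $B_{y,t}$. With logistic weights, $\det B_{y,t}$ is a real-analytic function of $x_t$ that tends to $\det B_1\ne0$ as $a'x_t\to-\infty$. It is therefore nonzero for almost every $x_t$. With exogenous weights, each $\det B_{y,t}$ is a polynomial in $(B_1,\dots,B_M)$ that equals one at $(I,\dots,I)$. So for almost every $(B_1,\dots,B_M)$, all the $B_{y,t}$ are invertible, and we take this to be part of the model.

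As in the proofs of Virolainen (2024), we take each $x_t$ to have an almost everywhere positive density. Assumption 1 passes this property from $x_t$ to $x_{t+1}$. If the initial values are fixed, the property holds for $t>p$, and only those dates are used.

## 3 Identification of the shocks

### 3.1 The identification problem

A *structure* consists of the parameters of (2.1) and a shock distribution satisfying Assumption 1. Two structures are *observationally equivalent* if they give the observations the same distribution. In that case, at each date, they give $y_t$ the same conditional distribution given $x_t=x$ for Lebesgue almost every $x$. We mark the second structure with tildes, write $e$ for a generic shock vector, and write $\sim$ for equality in distribution.

A *signed permutation* is a matrix with exactly one nonzero entry, equal to $\pm1$, in each row and column. For such a matrix $Q$, replacing every $B_m$ by $B_mQ$ and $e_t$ by $Q'e_t$ leaves $y_t$ unchanged. We call this a *relabeling*, and we call a structure *identified* if every observationally equivalent structure is a relabeling of it. Fixing the ordering and signs of the columns of $B_1$ forces $Q=I$. Under that normalization, an identified structure is unique.

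In these terms, Lemma 2 and Proposition 1 of Virolainen (2024) make the following claim.

> Suppose Assumption 1 holds and the pairs $(\phi_m,A_m)$ are distinct. Let the weights be logistic, or let them be exogenous with $W$ spanning $\mathbb R^M$ and containing a vector with no zero entry. Then the AR and weight parameters are identified. With the ordering and signs of the columns of $B_1$ fixed, the $B_m$ are uniquely identified for almost every $(B_1,\dots,B_M)$.

The starting point is the linear result, which is proven in Appendix B.1.

**Lemma 1** (Comon, 1994). *Let $e$ and $\tilde e$ have independent components with mean zero and variance one, and let at most one component of $e$ be Gaussian. Suppose $\mu+Be\sim\tilde\mu+\tilde B\tilde e$ with $B$ invertible. Then $\tilde\mu=\mu$, $\tilde B=BQ$, and $e\sim Q\tilde e$ for some signed permutation $Q$.*

Applied conditionally on $x_t$, Lemma 1 identifies $B_{y,t}$ up to a signed permutation, which may depend on the date and the state.

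### 3.2 Logistic transition weights

The following proposition is proven in Appendix B.2.

**Proposition 1.** *Consider the model (2.1) with logistic weights (2.2) and Assumption 1 satisfied. If $(\phi_1,A_1,B_1)\ne(\phi_2,A_2,B_2)$, then the structure is identified, including $a$, $c$, $\gamma$, and the shock distribution.*

Proposition 1 contains the logistic part of the original claim and strengthens it in three ways. It holds for all invertible $B_1$ and $B_2$. It allows the regimes to differ only in their impact matrices. Finally, it does not require the switching variable to be known. The remaining condition cannot be dropped, because $g$ cancels from (2.1) when the regimes coincide.

### 3.3 Exogenous transition weights

With exogenous weights, the original claim is false as stated. Let $M=2$ and $W=\{(1,0),(\tfrac12,\tfrac12)\}$. Take distinct AR parameters and independent standardized Student $t$ shocks. All the hypotheses of the claim hold. Now keep everything else unchanged and put

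$$
\tilde B_1=B_1,\qquad \tilde B_2=-2B_1-B_2.
$$

At dates with weights $(1,0)$, the impact matrix is unchanged. At the other dates it changes sign, which cannot be detected since $-e\sim e$. The two structures are thus observationally equivalent and have the same $B_1$. Yet for almost every $(B_1,B_2)$, the matrix $\tilde B_2$ is invertible and $\tilde B_2\tilde B_2'\ne B_2B_2'$.

The original proof excludes alternatives that rearrange or change the signs of the columns of the $B_m$, and this alternative is not of that form. The statement about those special alternatives is correct, and we recover it in Appendix B.3.

The example relies on two features. First, the shock distribution has a *symmetry*, meaning a signed permutation $S\ne I$ with $Se\sim e$. A symmetry exists exactly when some shock is symmetric or two shocks have the same distribution up to sign. Second, $W$ *splits*, meaning that $W\subset V_1\cup V_2$ for some decomposition $\mathbb R^M=V_1\oplus V_2$ into nonzero subspaces.[^1] The next proposition, proven in Appendix B.3, shows that this combination is the only obstruction.

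**Proposition 2.** *Consider the model (2.1) with exogenous weights and Assumption 1 satisfied, and suppose $W$ spans $\mathbb R^M$. Then all $\phi_m$ and $A_m$ are identified. Moreover:*

- *(a) If the shock distribution has no symmetry, the structure is identified.*
- *(b) If $W$ does not split, the structure is identified for almost every $(B_1,\dots,B_M)$.*
- *(c) If the shock distribution has a symmetry and $W$ splits, then for almost every $(B_1,\dots,B_M)$ the impact matrices are not identified, even up to relabeling.*

Parts (a) and (b) therefore prove the original conclusion for every choice of weights and shock distribution for which it is true. They do not require distinct AR parameters.

The condition in (b) is mild. For $M=2$, it says that the weights take at least three values. For general $M$, it holds if every regime has weight one at some date and all regimes have positive weight at some date. Indeed, $V_1$ and $V_2$ would then be proper coordinate subspaces, and neither could contain a strictly positive vector.

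[^1]: This is Whitney's (1935) notion of separability, applied to the linear matroid of $W$. An earlier version of Virolainen (2024) uses conditions similar to the absence of symmetry for threshold models with skewed $t$ shocks.

## 4 Conclusion

Identification of logistic STVAR models by non-Gaussianity follows from the linear result in two steps. Analyticity makes the labeling of the shocks common to all states, and the asymptotes give the regimes. The first step applies equally to other real-analytic weight functions with an almost everywhere invertible impact matrix. With exogenous weights that span $\mathbb R^M$, identification holds for almost all impact matrices unless the weights split and the shock distribution has a symmetry.

## Appendix A: Identification in structural threshold models

Threshold weights are $\alpha_{m,t}=\mathbb 1\{r_{m-1}<a'x_t\le r_m\}$, where the coordinate vector $a$ is known and $-\infty=r_0<r_1<\dots<r_M=\infty$. For completeness, Appendix B.4 proves the companion result for these weights (Virolainen, 2024, Proposition A.1).

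**Proposition A.1.** *Consider the model (2.1) with Assumption 1 satisfied. Suppose either that the weights are of threshold form and the pairs $(\phi_m,A_m)$ are distinct, or that they are exogenous and binary and every regime occurs. Then the AR parameters and any thresholds are identified, and each $B_m$ is identified up to its own signed permutation.*

## Appendix B: Proofs

### B.1 Proof of Lemma 1

The argument is the Hessian method of Theis (2004). Taking means gives $\tilde\mu=\mu$. With $Q=B^{-1}\tilde B=(q_{ij})$ we then have $e\sim Q\tilde e$, and taking covariances shows that $Q$ is orthogonal.

Let $\psi_i$ and $\tilde\psi_j$ be the logarithms of the characteristic functions of the components of $e$ and $\tilde e$. They are defined and twice continuously differentiable near zero. By independence, for all small $u\in\mathbb R^d$,

$$
\sum_i\psi_i(u_i)=\sum_j\tilde\psi_j\big((Q'u)_j\big).
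$$

Take the Hessian of both sides and multiply by $Q$ on the right. Entry $(i,j)$ reads

$$
q_{ij}\,\psi_i''(u_i)=q_{ij}\,\tilde\psi_j''\big((Q'u)_j\big).
$$

Suppose a column of $Q$ has nonzero entries in two rows $i\ne k$. Then $\psi_i''(u_i)=\psi_k''(u_k)$ for all small $u_i$ and $u_k$, so both functions are constant near zero. Components $i$ and $k$ of $e$ thus have the standard Gaussian characteristic function near zero. They therefore have Gaussian moments and are both Gaussian, a contradiction. Hence each column of the orthogonal matrix $Q$ has just one nonzero entry, and $Q$ is a signed permutation. ∎

### B.2 Proof of Proposition 1

Define the $d\times(d+1)$ matrix functions

$$
F_m(x)=[\,\mu_m(x):B_m\,],\qquad F=(1-g)F_1+gF_2 .
$$

Each $F_m$ is affine and $F$ is real-analytic. Define $\tilde F_m$ and $\tilde F$ likewise for an observationally equivalent structure.

**Step 1: one labeling for all states.** By Lemma 1, for almost every $x$ there is a signed permutation $Q$ with $\tilde F(x)=F(x)\operatorname{diag}(1,Q)$ and $e\sim Q\tilde e$. There are finitely many signed permutations, so one of them serves on a set of $x$ of positive measure. Relabel the first structure by this $Q$. Then $e\sim\tilde e$, and $\tilde F=F$ on a set of positive measure. By (Z), $\tilde F=F$ everywhere.

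**Step 2: the regimes are asymptotes.** The identity $\tilde F=F$ can be written as

$$
\tilde F_2-F_2=(1-g)(F_1-F_2)-(1-\tilde g)(\tilde F_1-\tilde F_2).
$$

Fix $x$ and evaluate this at $x+s(1,\dots,1)'$. As $s\to\infty$, both $1-g$ and $1-\tilde g$ decay exponentially while the other factors grow at most linearly, so the right side tends to zero. The left side is affine in $s$, so it is zero for all $s$. Thus $\tilde F_2(x)=F_2(x)$. Letting $s\to-\infty$, with the roles of the regimes exchanged, gives $\tilde F_1(x)=F_1(x)$. What remains of $\tilde F=F$ is $(\tilde g-g)(F_2-F_1)=0$. The affine function $F_2-F_1$ is not identically zero, so $\tilde g=g$ almost everywhere, that is, $\tilde\gamma(\tilde a'x-\tilde c)=\gamma(a'x-c)$. Comparing coefficients gives $(\tilde a,\tilde c,\tilde\gamma)=(a,c,\gamma)$. ∎

### B.3 Proof of Proposition 2

For $w\in\mathbb R^M$, write $B(w)=\sum_m w_mB_m$, and define $\tilde B(w)$ likewise for an observationally equivalent structure. For each $w\in W$, Lemma 1 gives $\sum_mw_m(\tilde\mu_m-\mu_m)=0$ almost everywhere, hence everywhere. It also gives a signed permutation $Q_w$ with

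$$
\tilde B(w)=B(w)Q_w,\qquad e\sim Q_w\tilde e. \tag{B.1}
$$

Since $W$ spans $\mathbb R^M$, we get $\tilde\mu_m=\mu_m$ for all $m$. For the same reason, if all the $Q_w$ equal one matrix $Q$, then $\tilde B_m=B_mQ$ for all $m$. For (a) and (b), it thus suffices to show that $Q_w$ does not depend on $w$.

**Part (a).** For $v,w\in W$, (B.1) gives $e\sim Q_wQ_v'e$. In the absence of a symmetry, $Q_w=Q_v$.

**Part (b).** Choose a basis $v_1,\dots,v_M$ of $\mathbb R^M$ from $W$ and put $C_i=B(v_i)$. Passing from $(B_1,\dots,B_M)$ to $(C_1,\dots,C_M)$ is an invertible linear change of variables, so it preserves null sets. For $w=\sum_i\lambda_iv_i\in W$, linearity and (B.1) give

$$
\sum_{i=1}^M\lambda_i\,C_i\,(Q_{v_i}-Q_w)=0. \tag{B.2}
$$

For a given $w$ and given signed permutations, this is a linear equation in $(C_1,\dots,C_M)$. It is nontrivial unless $Q_{v_i}=Q_w$ whenever $\lambda_i\neq0$. There are countably many nontrivial equations of this form, so their solutions form a null set, which depends only on $W$ and the chosen basis.

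Outside this null set, each $w\in W$ lies in the span of those $v_i$ with $Q_{v_i}=Q_w$. Let $V_1$ be the span of the $v_i$ with $Q_{v_i}=Q_{v_1}$, and let $V_2$ be the span of the others. Then $\mathbb R^M=V_1\oplus V_2$ and $W\subset V_1\cup V_2$. As $W$ does not split, $V_2=\{0\}$. Hence $Q_w=Q_{v_1}$ for all $w\in W$.

**Part (c).** Let $S$ be a symmetry and let $V_1\oplus V_2$ split $W$. Define $\tilde B$ to be the linear map that equals $B(w)$ for $w\in V_1$ and $B(w)S$ for $w\in V_2$, and keep the rest of the structure. The map $B\mapsto\tilde B$ is a linear bijection, so the $\tilde B_m$ are invertible for almost every $(B_1,\dots,B_M)$. Since $\tilde B(w)e\sim B(w)e$ for all $w\in W$, the two structures are observationally equivalent. Since $W$ spans $\mathbb R^M$, it meets both $V_1$ and $V_2$. A matrix $Q$ with $\tilde B_m=B_mQ$ for all $m$ would therefore have to equal both $I$ and $S$, which is impossible. ∎

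*Remark.* Suppose only alternatives of the form $\tilde B_m=B_mQ_m$, with signed permutations $Q_m$, are admitted. Then (B.2) holds with the standard basis and reads $\sum_m w_mB_m(Q_m-Q_w)=0$. For almost every $(B_1,\dots,B_M)$, a single $w\in W$ with no zero entry then forces $Q_1=\dots=Q_M$. This recovers Part 1 of the proof of Proposition 1 in Virolainen (2024).

### B.4 Proof of Proposition A.1

With binary exogenous weights, $W$ is the standard basis, and the claim is the first paragraph of Appendix B.3.

With threshold weights, let $f_z$ be the affine map $\mu_m$ of the regime with $r_{m-1}<z\le r_m$, and define $\tilde f_z$ likewise. Suppose $z$ is a threshold of neither structure. By Lemma 1, $f_z$ and $\tilde f_z$ agree almost everywhere on a slab $\{x:|a'x-z|<\varepsilon\}$, so $f_z=\tilde f_z$.

The step function $z\mapsto f_z$ jumps at each of $r_1,\dots,r_{M-1}$. Hence $z\mapsto\tilde f_z$ jumps at these points too, and they exhaust its $M-1$ thresholds. Thus $\tilde r_m=r_m$ and $\tilde\mu_m=\mu_m$ for all $m$. Finally, Lemma 1 applied within regime $m$ gives $\tilde B_m=B_mQ_m$ for a signed permutation $Q_m$. ∎
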